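# Doubly exponential lower bounds for the Friedlander–Orban interior-point method with fixed regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized interior-point method of Friedlander and Orban takes one Newton step per proximal subproblem. We study its iteration count when the regularization parameters are fixed and the linesearch enforces the neighborhood used in their convergence analysis. On a three-variable linear program, the count is doubly exponential in the length of the input. On a fixed two-variable quadratic program, no sequence of steplengths allowed by the linesearch conditions stays bounded away from zero or gives linear convergence. We also prove an upper bound, after adding a safeguard that is inactive on our examples. For the safeguarded method on solvable problems with normalized starting points, the worst-case number of iterations needed to reach optimality error $\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$. The exact proximal-point method needs $O(\epsilon^{-2})$ steps.

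**Mathematics Subject Classification** 90C05 · 90C20 · 90C51 · 90C60

## 1 Introduction

Our setting is the convex quadratic program (QP) and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\ z\ge0,\tag{D}$$

with $A\in\mathbb R^{m\times n}$ and $Q=Q^T\succeq0$. Linear programs (LPs) are the case $Q=0$.

Friedlander and Orban [8] solve this pair by a long-step interior-point method whose directions satisfy

$$\begin{bmatrix}-(Q+\rho I)&A^T&I\\A&\delta I&0\\Z&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\\\Delta z\end{bmatrix}=\begin{bmatrix}c+Qx-A^Ty-z\\b-Ax\\\sigma\mu e-Xz\end{bmatrix},\qquad\mu=\frac{x^Tz}{n}.\tag{1.1}$$

The parameters $\rho,\delta>0$ come from proximal terms centered at the current iterate. Keeping them fixed bounds the inverse of the reduced Newton matrix uniformly, without perturbing the solution.

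The analysis in [8] gives no iteration bound. To conclude that a convergent sequence of iterates tends to a solution, it assumes that the steplengths are bounded away from zero [8, Corollary 5.7]. The authors suggest that this assumption might be removed along the lines of Wright [20, Ch. 6], where a lower bound on the steplengths is derived. One might thus hope for the complexity of an interior-point method, or at least for that of a proximal-point method.

We show that the worst case is exponentially larger than the proximal-point bound. For any fixed $\rho,\delta>0$, any values of the other parameters, and exact arithmetic, we obtain the following results.

(1) Take an LP with $n\ge2$ and a strictly feasible starting point from which the projected steepest-descent ray leaves the orthant through a single bound. If the objective and the initial dual variables are multiplied by a small $\eta$, the method needs $\exp(\Omega(1/\eta))$ iterations to get past that bound (Theorem 5.1). In particular, finding the smallest of three $L$-bit numbers can take $2^{2^{\Omega(L)}}$ iterations (Corollary 5.2).

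(2) There is a two-variable QP on which, from a point of the central path, the first $k$ steplengths sum to $O(\log k)$. The error decays no faster than a power of $k$, and the exponent can be made arbitrarily small by the choice of QP. Any other steplengths that satisfy the linesearch conditions sum to $O(k^{1/3})$ (Theorem 5.4). The steplength assumption of [8] therefore fails on this problem under every such rule.

(3) Add a safeguard that is inactive on these examples, and normalize the starting point. Over solvable problems with error-bound constant $\kappa$, the worst-case number of iterations needed to reach error $\epsilon$ is then

$$\exp\Big(\Theta\Big(\kappa^2\log\Big(1+\frac1{\kappa^2\epsilon^2}\Big)\Big)\Big)$$

for large $\kappa$ and small $\epsilon$. With no restriction on $\kappa$ it is $\exp(\Theta(\epsilon^{-2}))$, even for LPs (Corollary 6.2).

The three results have one cause. The sum $t$ of the steplengths acts as a clock: the iterates follow a proximal-point trajectory for time $t$, while $\mu$ decays exponentially in $t$. If the active set changes late, a pair $(x_i,z_i)$ must turn the corner of a very sharp hyperbola $x_iz_i\approx\mu$. A long-step rule does so by creeping along the boundary of the neighborhood, at a cost proportional to $\mu^{-1/2}$.

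These results concern the algorithm analyzed in [8]. The implementation described there does not enforce the neighborhood and is not covered.

### Notation

We write $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean norm. Subscripts $k$ and $l$ count iterations, and $0$ marks the starting point. When the counter is dropped, subscripts denote components and a superscript $+$ marks the next iterate. The letter $C$ denotes a positive constant that may change from one occurrence to the next. Unless we say otherwise, $C$ and the constants in $O(\cdot)$ in Sects. 4–6 depend only on the parameters $\sigma_{\min},\sigma_{\max},\beta,\gamma,\bar\gamma,\theta$ introduced below.

## 2 The method with fixed regularization

### 2.1 Neighborhood and linesearch

Fix $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$ and $0<\gamma<1<\bar\gamma$, and put $\lambda=(1-\beta)/2$. Define

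$$\mathcal C=\{p\in\mathbb R^n:\ \gamma\,e^Tp/n\le p_j\le\bar\gamma\,e^Tp/n\ \text{ for all }j\},$$

$$\mathcal N=\{w=(x,y,z):\ (x,z)>0,\ Xz\in\mathcal C\}.$$

The set $\mathcal C$ is a polyhedral cone whose nonzero elements are positive. Let $\mu_k(\alpha)$ be the value of $\mu$ at $w_k+\alpha\Delta w_k$. A steplength $\alpha\in(0,1]$ is *admissible* if

$$w_k+\alpha\Delta w_k\in\mathcal N\qquad\text{and}\qquad\mu_k(\alpha)\le(1-2\lambda\alpha)\mu_k.\tag{2.1}$$

> **Algorithm 2.1** Interior-point method with fixed regularization
>
> Step 0. **[Initialize]** Choose $\rho,\delta>0$ and $w_0\in\mathcal N$. Set $k=0$ and $t_0=0$.
>
> Step 1. **[Direction]** Choose any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and obtain $\Delta w_k$ from (1.1).
>
> Step 2. **[Linesearch]** Choose an admissible $\alpha_k$.
>
> Step 3. **[Update]** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$ and $t_{k+1}=t_k+\alpha_k$. Increase $k$ and return to Step 1.

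A sequence generated in this way is a *run*, and $t_k$ is the *time* of iteration $k$. Fix $\theta\in(0,1]$. A run is a *long-step run* if $\alpha_k\ge\theta a$ whenever all of $(0,a]$ is admissible. This covers both the largest admissible steplength and backtracking from $\alpha=1$.

Algorithms 5.1 and 5.3 of [8], with the stopping tolerance set to zero as in their analysis, take the largest admissible steplength. They also carry variables $r$ and $s$, which do not enter (1.1), and two neighborhood conditions on the regularized residuals. We initialize $r$ and $s$ so that these residuals vanish, as in [8, Sect. 6.2]. Each step multiplies them by $1-\alpha_k$, so the two conditions always hold and can be omitted.

Conditions (2.1) do not limit how far $\mu$ may fall in one step. For the upper bound we therefore add to the definition of admissibility the *safeguard*

$$\mu_k(\alpha)\ge(\gamma/\bar\gamma)\,q^{\,t_k+\alpha}\mu_0,\tag{2.2}$$

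where

$$q=\frac1{4\bar\gamma}\min\{\sigma_{\min}(1-\gamma),\ \sigma_{\min}(\bar\gamma-1),\ \beta-\sigma_{\max}\}.$$

Every result in Sects. 4 and 5 holds both with and without the safeguard.

### 2.2 Scaling and optimality error

We measure the violation of the optimality conditions by

$$E=\big(\rho^{-1}\|c+Qx-A^Ty-z\|^2+\delta^{-1}\|Ax-b\|^2+x^Tz\big)^{1/2}.$$

The change of variables and data

$$(x,y,z)\mapsto\Big(\sqrt\rho\,x,\ \sqrt\delta\,y,\ \frac z{\sqrt\rho}\Big),\qquad(Q,A,b,c)\mapsto\Big(\frac Q\rho,\ \frac A{\sqrt{\rho\delta}},\ \frac b{\sqrt\delta},\ \frac c{\sqrt\rho}\Big)\tag{2.3}$$

preserves $Xz$, $E$ and admissibility, and turns (1.1) into the same system with $\rho=\delta=1$. We therefore assume $\rho=\delta=1$, except in the statements of Theorem 5.1 and Corollary 5.2. Inverting (2.3) transfers each example to any other values.

With this convention, put

$$v=(x,y),\qquad R=(c+Qx-A^Ty-z,\ Ax-b),\qquad g=\sqrt{x^Tz},\qquad\xi=v+R,$$

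so that $E^2=\|R\|^2+g^2$. For an affine function $F$ of $w$, we write $\Delta F=F(w+\Delta w)-F(w)$.

## 3 Related approaches

### 3.1 Regularized interior-point methods

Proximal regularization of the form (1.1) was used by Altman and Gondzio [2] and given a convergence theory in [8]. Later guarantees were obtained by changing the algorithm.

Pougkakiotis and Gondzio [13] take $\rho_k=\delta_k=\mu_k$ and move the proximal center only when a residual test is passed. Under standard assumptions they prove an $O(n^4\log(1/\epsilon))$ bound, which Chu et al. [3] extend to inexact directions. Cipolla and Gondzio [4] keep the regularization fixed but use inner iterations, so that the outer iteration converges linearly. Cornelis and Vanroose [5] use a neighborhood that involves the unregularized residuals, and establish finite termination when $\rho$ and $\delta$ are small enough in terms of the tolerances.

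We know of no published iteration bound, upper or lower, for Algorithm 2.1. Our examples show that it has neither the polynomial complexity of [13] nor the linear convergence of [4].

### 3.2 Proximal-point methods

From an initial distance $D$ to the solution set, the proximal-point method reaches residual $\epsilon$ in $O(D^2/\epsilon^2)$ steps, and this order is sharp for monotone operators [10]. Under an error bound it converges linearly [12,15]. Lemma 4.2 is the usual Fejér argument for relaxed and inexact proximal steps, as in Eckstein and Bertsekas [7] and Solodov and Svaiter [17]. We apply it to the auxiliary sequence $\xi_k$.

### 3.3 Lower bounds and short steps

Todd and Ye [18] give polynomial lower bounds for long-step methods. Deza et al. [6] and Allamigeon et al. [1] construct central paths with exponentially many turns, using many redundant constraints or very large coefficients. Those bounds apply to methods that remain polynomial in the input length. Our examples have two or three variables, and their difficulty comes from the regularization.

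It is known that interior-point steps can become very short. Wächter and Biegler [19] exhibit jamming on a nonconvex problem. Salahi et al. [16] show that a neighborhood can force short Mehrotra-type steps, and Gondzio and Grothey [9] study blocking after a warm start. Kojima et al. [11] keep complementarity from falling faster than infeasibility, and (2.2) is a weak condition of the same kind. We show that Algorithm 2.1 produces blocking by itself from feasible, well-centered points, and we determine what this costs.

## 4 Steplength analysis

### 4.1 Preliminaries

Let $p=Xz$, $U_j=\Delta x_j/x_j$ and $V_j=\Delta z_j/z_j$. System (1.1) is equivalent to

$$\Delta v+\Delta R=-R,\qquad U_j+V_j=\sigma\mu/p_j-1.\tag{4.1}$$

In particular $|U_j+V_j|\le1/\gamma$. From (2.1) we have

$$g_{k+1}\le(1-\lambda\alpha_k)g_k,\qquad g_k\le g_0e^{-\lambda t_k},\qquad\sum_k\alpha_kg_k\le g_0/\lambda.\tag{4.2}$$

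**Lemma 4.1** *In every run, $\xi_{k+1}=\xi_k-\alpha_kR_k$ and $E_k+\|\Delta v_k\|\le CE_0$. At each iteration,*

$$\|\Delta v\|^2+2\sum_j|\Delta x_j\Delta z_j|\le\|R\|^2+g^2/\gamma^2.\tag{4.3}$$

*Proof* The recursion for $\xi$ follows from the first equation of (4.1). Because $\Delta v^T\Delta R=\Delta x^TQ\Delta x-\Delta x^T\Delta z$, taking squared norms in that equation gives

$$\|\Delta v\|^2-2\Delta x^T\Delta z\le\|R\|^2.$$

Also $\Delta x_j\Delta z_j=p_jU_jV_j\le p_j/(4\gamma^2)$. The identity $|a|=-a+2\max(a,0)$ now yields (4.3).

Finally, $R^+=(1-\alpha)R-\alpha\Delta v$, so (4.3) implies $\|R^+\|\le\|R\|+\alpha g/\gamma$. By (4.2), $E_k\le CE_0$, and (4.3) then bounds $\Delta v_k$. □

When (P) is solvable, let $\mathcal V^*$ be the set of pairs $(x^*,y^*)$ that belong to a primal–dual solution. Define

$$\Phi(w)=\operatorname{dist}(\xi,\mathcal V^*)^2+\frac3{2\lambda}g^2,\qquad D=\Phi(w_0)^{1/2}.$$

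**Lemma 4.2** *Suppose that* (P) *is solvable. Then $\Phi\ge\operatorname{dist}(v,\mathcal V^*)^2+E^2$ on $\mathcal N$, and every run satisfies $\Phi_{k+1}\le\Phi_k-\alpha_kE_k^2$.*

*Proof* For any solution $(x^*,y^*,z^*)$,

$$R^T(v-v^*)=(x-x^*)^TQ(x-x^*)-(x-x^*)^T(z-z^*)\ge-g^2.$$

It follows that

$$\|\xi-v^*\|^2\ge\|v-v^*\|^2+\|R\|^2-2g^2$$

and, because $\alpha\le1$,

$$\|\xi^+-v^*\|^2\le\|\xi-v^*\|^2-\alpha\|R\|^2+2\alpha g^2.$$

Take $v^*$ nearest to $\xi$, and use $2\lambda<1$ and $(g^+)^2\le(1-2\lambda\alpha)g^2$. □

### 4.2 Quiet indices

Along the Newton direction the complementarity products are

$$p_j(\alpha)=(1-\alpha)p_j+\alpha\sigma\mu+\alpha^2\Delta x_j\Delta z_j.\tag{4.4}$$

Call index $j$ *quiet* at an iteration if $|\Delta x_j\Delta z_j|\le q\mu$. Since

$$|\Delta x_j\Delta z_j|\le\bar\gamma\mu|U_j|\,(|U_j|+1/\gamma),$$

this holds when $|U_j|$ is below a positive constant. By Lemma 4.1, there is thus a constant $C$ such that

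$$x_j\ge CE_0\quad\Longrightarrow\quad j\text{ is quiet and }|\Delta z_j|\le Cz_j.\tag{4.5}$$

The definition of $q$ gives $\sigma-q\ge\gamma(\sigma+q)$ and $\sigma+q\le\bar\gamma(\sigma-q)$, as well as $\bar\gamma q\le\sigma-q$ and $\sigma+q\le\beta$. Hence

$$\|f\|_\infty\le q\quad\Longrightarrow\quad\sigma e+f\in\mathcal C\quad\text{and}\quad\bar\gamma q\,e\le\sigma e+f\le\beta e.\tag{4.6}$$

**Lemma 4.3** *At each iteration of a run, the following hold.*

(1) *Every $\alpha\in(0,\,2q\gamma^2\mu/E^2]$ is admissible.*

(2) *If $j$ is quiet, then $p_j(\alpha)\ge(1-\alpha+\alpha q)p_j\ge q^\alpha p_j$ for $0\le\alpha\le1$.*

(3) *If one index is quiet at this and all earlier iterations, then* (2.1) *implies* (2.2).

*Proof* For $\alpha$ as in part 1 we have $\alpha<1$, and (4.3) gives $\alpha|\Delta x_j\Delta z_j|\le q\mu$ for all $j$. By (4.4) and (4.6), $p(\alpha)$ is a positive element of $\mathcal C$, and

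$$q^\alpha\mu\le(1-\alpha+\alpha q)\mu\le\mu(\alpha)\le(1-\alpha+\alpha\beta)\mu.$$

The products are positive on the whole interval, so $x$ and $z$ remain positive. Thus (2.1) holds, and so does (2.2) if the run is safeguarded.

Part 2 follows from (4.4), (4.6) and $\bar\gamma\mu\ge p_j$. For part 3, applying part 2 repeatedly gives $\bar\gamma\mu_k(\alpha)\ge p_j(\alpha)\ge q^{t_k+\alpha}\gamma\mu_0$. □

When some index is quiet, part 2 bounds all products away from zero over the admissible steplengths. A largest admissible steplength then exists, so the linesearch of [8] is well defined at every iteration used in Sect. 5.

### 4.3 The cost of changing the active set

Fix an index $i$, and put

$$\psi=\log(x_i/z_i),\qquad\omega=|U_i|+|V_i|.$$

When the $i$th bound becomes active, $\psi$ passes from large positive values to negative ones. We first limit the variation of $\psi$ for arbitrary admissible steplengths.

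**Lemma 4.4** *Suppose that one index is quiet at all iterations $l<k$ of a run. Then $\alpha_l\omega_l\le C$ and $|\psi_{l+1}-\psi_l|\le C\alpha_l\omega_l$ for $l<k$, and*

$$\sum_{l<k}(\psi_{l+1}-\psi_l)^2\le C(1+t_k).$$

*Proof* The factors $x_i^+/x_i=1+\alpha U_i$ and $z_i^+/z_i=1+\alpha V_i$ are positive, and their sum is at most $2+1/\gamma$. By Lemma 4.3(2) and the definition of $\mathcal N$, their product is at least $(\gamma/\bar\gamma)^2q$. Both therefore lie in $[1/C,C]$, which proves the first two claims.

When $1+a$ lies in this interval, $\log(1+a)\le a-a^2/C$. Hence

$$\log(p_i^+/p_i)\le\alpha/\gamma-\alpha^2\omega^2/C.$$

Sum this over $l<k$. By Lemma 4.3(2), the left-hand sides add up to at least $\log\big((\gamma/\bar\gamma)^2q^{t_k}\big)$. Thus $\sum_{l<k}\alpha_l^2\omega_l^2\le C(1+t_k)$. □

For long-step runs much more is true. The next lemma is the source of the exponential bounds.

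**Lemma 4.5** *Let $n\ge2$. There are constants $\Lambda,C>0$, which may also depend on $n$, with the following property. Suppose that a long-step run, iterations $k_0<k_1$, and a number $\Gamma>0$ satisfy*

(a) *every index $j\ne i$ is quiet at all iterations $k<k_1$;*

(b) *$\psi_{k_0}\ge\Lambda$ and $\psi_{k_1}\le0$;*

(c) *$|\Delta x_i|+|\Delta z_i|\ge\Gamma g$ at each iteration between $k_0$ and $k_1$ at which $0<\psi<\Lambda$.*

*Then $k_1-k_0\ge\Gamma/C$.*

*Proof* By Lemma 4.3(3) we may ignore the safeguard. We first study one iteration $k<k_1$ at which $\omega\ge\omega_*$, where $\omega_*\ge2/\gamma$ is a sufficiently large constant. At such an iteration $U_i$ and $V_i$ have opposite signs, and

$$B:=-\Delta x_i\Delta z_i=\tfrac14p_i\big(\omega^2-(U_i+V_i)^2\big).$$

Fix $j\ne i$ and put $W=(B/p_j)^{1/2}$. Then $\omega/C\le W\le C\omega$. By (4.4),

$$p(\alpha)=\tilde p(\alpha)-\alpha^2Be_i,\qquad\tilde p(\alpha)=(1-\alpha)p+\alpha\mu(\sigma e+\alpha f),$$

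where $f_i=0$ and $\|f\|_\infty\le q$. By (4.6), $\tilde p(\alpha)\in\mathcal C$ and the decrease condition in (2.1) holds for all $\alpha\in(0,1]$.

For $p'\in\mathcal C$, define the slack

$$S(p')=\max\{a\ge0:\ p'-ae_i\in\mathcal C\}\le p'_i.$$

This is a minimum of finitely many linear forms that are nonnegative on $\mathcal C$. Therefore

$$(1-\alpha)S(p)\le S(\tilde p(\alpha))\le(1-\alpha)S(p)+C\alpha\mu.\tag{4.7}$$

We have $p(\alpha)\in\mathcal C$ if and only if $\alpha^2B\le S(\tilde p(\alpha))$. In that case $S(p(\alpha))=S(\tilde p(\alpha))-\alpha^2B$, and $p(\alpha)>0$ because $p_j(\alpha)>0$.

Put $s=S(p)/p_j\le\bar\gamma/\gamma$ and $u=\alpha_kW$. The upper bound in (4.7) gives $u\le C$. For large $\omega_*$, both $\alpha_k$ and $\sqrt{s/2}/W$ are therefore at most $1/2$. The lower bound in (4.7) then shows that every positive $\alpha\le\sqrt{s/2}/W$ is admissible. By the long-step property,

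$$u^2\ge\theta^2s/2.\tag{4.8}$$

Next use (4.7), $p_j^+\ge(1-\alpha_k)p_j$ and $\alpha_k=u/W$ to obtain

$$0\le s^+\le\frac{(1-\alpha_k)s+C\alpha_k-u^2}{1-\alpha_k}\le s-u^2+\frac{Cu}W\le s-\frac{u^2}2+\frac C{\omega^2}.$$

Together with (4.8), this yields

$$u^2\le2s+C/\omega^2,\qquad s^+\le(1-\theta^2/4)s+C/\omega^2.$$

Now consider $L$ consecutive iterations at which $\omega\ge\Gamma'\ge\omega_*$. At the $l$th of them, the last two inequalities give

$$u\le C(1-\theta^2/4)^{l/2}+C/\Gamma'.$$

By Lemma 4.4, each of these iterations changes $\psi$ by at most $Cu$, and any single iteration changes it by at most $C$. Over these $L$ iterations and one more, $\psi$ therefore changes by at most $C_1+C_1L/\Gamma'$ for some constant $C_1$. Set $\Lambda=2C_1$.

By shrinking $[k_0,k_1]$, we may assume that $0<\psi_k<\Lambda$ for $k_0<k<k_1$. At these iterations $z_i<x_i\le e^{\Lambda/2}g$, so (c) gives $\omega\ge\Gamma':=e^{-\Lambda/2}\Gamma$. If $\Gamma'<\omega_*$, the conclusion follows from $k_1-k_0\ge1$. Otherwise

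$$2C_1\le\psi_{k_0}-\psi_{k_1}\le C_1+C_1(k_1-k_0)/\Gamma',$$

and so $k_1-k_0\ge\Gamma'$. □

## 5 Lower bounds

Each example has a small parameter $\eta>0$. Terms written $o(1)$ tend to zero with $\eta$, uniformly over the iterations concerned and over the choices of $\sigma_k$ and $\alpha_k$.

### 5.1 First example: a linear program with a small objective

The first result needs no special construction.

**Theorem 5.1** *Fix $\rho,\delta>0$ and LP data $(A,b,c)$ with $n\ge2$. Let $\bar x>0$ satisfy $A\bar x=b$, and let $d$ be the orthogonal projection of $-c$ onto $\operatorname{Null}(A)$. Suppose that $\tau=\sup\{a:\bar x+ad\ge0\}$ is finite and that exactly one component of $\bar x+\tau d$ vanishes.*

*For each $\eta$, consider a long-step run on the LP with data $(A,b,\eta c)$, where $w_0\to(\bar x,0,0)$ as $\eta\to0$. Then for all*

$$k<\exp\Big(\frac{\lambda\rho\tau-o(1)}\eta\Big),$$

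*the iterate $x_k$ is within $o(1)$ of the segment $[\bar x,\bar x+\tau d]$, and $E_k\ge\eta\|d\|/\sqrt{2\rho}$.*

*Proof* The scaling (2.3) replaces $d$ by $d/\sqrt\rho$ and $\tau$ by $\rho\tau$, so we may take $\rho=\delta=1$. Constants in this proof may depend on the scaled $A,b,c,\bar x$. Let $i$ index the vanishing component, so that $d_i<0$. Let $N\le\infty$ be the first iteration at which $z_j\ge x_j$ for some $j$. For $k<N$ we have $\|z_k\|\le g_k$. Since $E_0=o(1)$, Lemma 4.1 gives $E_k=o(1)$ for all $k$.

We first locate the iterates. Let $\Pi$ be the orthogonal projector onto $\operatorname{Null}(A)$. It maps the first block of $R$ to $-\eta d-\Pi z$. For $k<N$ this gives

$$\eta\|d\|\le\|R_k\|+g_k\le\sqrt2\,E_k.$$

Sum the recursion for $\xi$, project, and use (4.2) and $R_k=o(1)$. This gives $\Pi x_k=\Pi\bar x+\eta t_kd+o(1)$ for $k\le N$. Because also $Ax_k-b=o(1)$,

$$x_k=\bar x+\eta t_kd+o(1)\qquad(k\le N).\tag{5.1}$$

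Positivity of the $i$th component forces $\eta t_k\le\tau+o(1)$, so $x_k$ is within $o(1)$ of the segment. It remains to bound $N$ from below, and we may assume that $N$ is finite.

For $j\ne i$, the components $x_j$ stay above a positive constant up to iteration $N$. These indices are therefore quiet by (4.5), and $z_j\le g^2/x_j<x_j$. Hence $\psi_N\le0$, whereas $\psi_0\ge\Lambda$ for small $\eta$.

To verify condition (c) of Lemma 4.5, we need a sharper estimate of $R$. Write

$$R=Mv+a-\tilde z,\qquad M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad a=(\eta c,-b),\qquad\tilde z=(z,0),$$

and put $\tilde d=(d,0)$ and $J=(I+M)^{-1}$. Because $M$ is skew-symmetric, $\|J\|\le1$ and $\|I-J\|\le1$. Moreover, $J$ maps $\operatorname{Range}(M)$ into itself with norm at most $1-\lambda_1$ for some $\lambda_1\in(0,1)$. We also have $J\tilde d=\tilde d$ and

$$a+\eta\tilde d\in\operatorname{Range}(A^T)\times\operatorname{Range}(A)=\operatorname{Range}(M).$$

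Consequently the vector

$$F:=R+J\tilde z+\eta\tilde d=(I-J)\xi+J(a+\eta\tilde d)$$

lies in $\operatorname{Range}(M)$. The recursion for $\xi$ gives

$$F^+=(1-\alpha)F+\alpha JF+\alpha(I-J)J\tilde z,$$

so $\|F^+\|\le(1-\lambda_1\alpha)\|F\|+\alpha g$ before iteration $N$. Put $\lambda_2=\min(\lambda_1,\lambda/2)$. By (4.2), each of these steps multiplies $\|F\|+2g/\lambda$ by at most $1-\lambda_2\alpha$. Thus

$$\|R_k+\eta\tilde d\|+g_k\le Ce^{-\lambda_2t_k}\qquad(k<N).\tag{5.2}$$

Consider an iteration $k<N$ with $\psi_k<\Lambda$. Then $x_i\le e^{\Lambda/2}g=o(1)$, so (5.1) gives $\eta t_k=\tau+o(1)$. The right-hand side of (5.2) is therefore $o(\eta)$, and (4.1) gives

$$\Delta v=J(-R+\Delta\tilde z)=\eta\tilde d+J\Delta\tilde z+o(\eta).$$

For $j\ne i$ we have $|\Delta z_j|\le Cz_j=o(\eta)$ by (4.5). It follows that

$$|\Delta x_i|+|\Delta z_i|\ge\tfrac12\eta|d_i|,\qquad\text{while}\qquad g_k\le\exp\big(-(\lambda\tau-o(1))/\eta\big)$$

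by (4.2). Lemma 4.5 with $k_0=0$ and $k_1=N$ now gives $N\ge\exp((\lambda\tau-o(1))/\eta)$. □

The hypotheses are mild. The number $\tau$ is finite if the LP is solvable and $\bar x$ is not optimal. If, in addition, no two bounds define the same facet of the feasible set, then exactly one component vanishes for almost every strictly feasible $\bar x$. Natural starting points are $(\bar x,\eta\bar y,\eta\bar z)$ with $(\bar x,\bar y,\bar z)\in\mathcal N$. From these points, the primal iterates of the unregularized method do not depend on $\eta$.

The effect also occurs when all coefficients are close to one.

**Corollary 5.2** *Fix $\rho,\delta>0$ and consider*

$$\underset{x}{\text{minimize}}\quad x_1+(1+\eta)x_2+(1+2\eta)x_3\quad\text{subject to}\quad x_1+x_2+x_3=1,\ x\ge0.$$

*Start from the strictly feasible point $x_0=e/3$, $y_0=1-K\eta$, $z_0=\eta(K,K+1,K+2)$, where $K$ is a fixed integer large enough that $w_0\in\mathcal N$. For sufficiently small $\eta$, every long-step run satisfies $\|x_k-x^*\|\ge1/4$ for all $k\le\exp(\lambda\rho/(4\eta))$, where $x^*=(1,0,0)$ is the solution.*

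*Proof* Subtracting $A^T1=e$ from the cost and $1$ from $y$ does not affect (1.1) or the linesearch. Theorem 5.1 then applies with $c=(0,1,2)$, $d=(1,0,-1)$ and $\tau=1/3$. On the segment, the second component equals $1/3$. □

With $\eta=2^{-L}$, the problem and the starting point have $O(L)$ bits, and the number of iterations is at least $2^{2^{L-O(1)}}$ for fixed $\rho$.

### 5.2 Second example: a slowly damped oscillation

Theorem 5.1 gives a lower bound of the form $\exp(\Omega(1/\epsilon))$ for reaching error $\epsilon$. To square the exponent, we let an oscillation keep the error large while another variable drifts more slowly toward its bound. In the rest of this section $n=2$, $m=1$, $\psi=\log(x_2/z_2)$, and we use the complex coordinate

$$\zeta=(x_1-1)+\mathrm iy.$$

**Theorem 5.3** *Consider the LP*

$$\underset{x}{\text{minimize}}\quad\eta^2x_2\quad\text{subject to}\quad\eta x_1=\eta,\ x\ge0,$$

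*with $x_0=(\frac12,\frac12)$, $y_0=0$ and $z_0=(\eta,\eta)$. For sufficiently small $\eta$ we have $D\le1$, and every long-step run satisfies $E_k>\eta/5$ for all $k\le\exp(\lambda/(3\eta^2))$.*

*Proof* Here $\mathcal V^*=\{(1,0,0)\}$ and $R=(-\eta y-z_1,\ \eta^2-z_2,\ \eta(x_1-1))$. Thus $D^2=\frac12+o(1)$, and $E_k=o(1)$ for all $k$ by Lemma 4.1. Define $N$ as in the proof of Theorem 5.1. The second component of the recursion for $\xi$, together with (4.2), gives

$$x_2=\tfrac12-\eta^2t_k+o(1)\qquad\text{at each iteration }k\le N.\tag{5.3}$$

In particular $\eta^2t_k\le\frac12+o(1)$.

We have $R_1+\mathrm iR_3=\mathrm i\eta\zeta-z_1$. The number $\chi=(\xi_1-1)+\mathrm i\xi_3=(1+\mathrm i\eta)\zeta-z_1$ therefore satisfies

$$\chi^+=\frac{1+\mathrm i(1-\alpha)\eta}{1+\mathrm i\eta}\,\chi+\frac{\alpha z_1}{1+\mathrm i\eta}.$$

The coefficient of $\chi$ has modulus in $[e^{-\alpha\eta^2},1]$. Before iteration $N$, the moduli of the last terms sum to $o(1)$. Since $\chi-\zeta=o(1)$,

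$$0.3<\tfrac12e^{-1/2}-o(1)\le|\zeta_k|\le\tfrac12+o(1)\qquad(k\le N).$$

For $k<N$ this gives $0.3\,\eta<\|R_k\|+g_k\le\sqrt2E_k$, and so $E_k>\eta/5$. It also gives $x_1\ge\frac12-o(1)$. Hence index 1 is quiet, and $\psi_N\le0$ if $N$ is finite.

If $k<N$ and $\psi_k<\Lambda$, then $x_2=o(1)$. By (5.3) and (4.2),

$$z_2\le g\le\exp\big(-(\lambda/2-o(1))/\eta^2\big).$$

By (4.1), $\Delta x_2-\Delta z_2=z_2-\eta^2$, so $|\Delta x_2|+|\Delta z_2|\ge\eta^2/2$. Since $\psi_0\ge\Lambda$ for small $\eta$, Lemma 4.5 gives $N\ge\exp((\lambda/2-o(1))/\eta^2)$. □

### 5.3 Third example: infinitely many changes of the active set

We now couple the oscillation to a degenerate bound, which becomes active once in every period. Consider

$$\underset{x}{\text{minimize}}\quad\tfrac12x_2^2\quad\text{subject to}\quad\eta x_1+\eta x_2=\eta,\ x\ge0.\tag{5.4}$$

Its unique primal–dual solution is $v^*=(1,0,0)$, $z^*=0$. We allow any starting point with

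$$w_0\in\mathcal N,\qquad E_0\le\sqrt\eta,\qquad\tfrac15\le\|v_0-v^*\|\le\tfrac13.\tag{5.5}$$

For small $\eta$, one such point is the point of the central path with $y=-1/4$. It has $x_1=1-x_2$ and $z=(\eta/4,\ x_2+\eta/4)$, where $x_2\in(0,\sqrt\eta/2)$ solves $x_1z_1=x_2z_2$. At this point $R=0$ and $\eta/8\le\mu\le\eta/4$.

**Theorem 5.4** *Let $\eta$ be sufficiently small, and apply Algorithm 2.1 to* (5.4) *from a point that satisfies* (5.5). *Then $D\le\frac12$, and*

$$\|v-v^*\|\le4E/\eta\qquad\text{for all }w\in\mathcal N\text{ with }\Phi(w)\le D^2.\tag{5.6}$$

*Moreover, the following hold for all $k\ge1$.*

(1) *In every run,*

$$t_k\le\max\{20/\eta,\ C(k/\eta^2)^{1/3}\}\qquad\text{and}\qquad\|v_k-v^*\|\ge\tfrac18\exp(-C\eta^{4/3}k^{1/3}).$$

(2) *In every long-step run,*

$$t_k\le\max\{20/\eta,\ C\log k\}\qquad\text{and}\qquad\|v_k-v^*\|\ge\tfrac18k^{-C\eta^2}.$$

*Proof* By (5.5), $D\le\frac13+O(\sqrt\eta)\le\frac12$. By Lemma 4.2, every $w\in\mathcal N$ with $\Phi(w)\le D^2$ has $x_1\ge\frac12$, $|\zeta|\le\frac12$ and $g\le\frac12$, and hence $z_1\le2g^2\le g$. From

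$$R=\big(-\eta y-z_1,\ \ x_2-\eta y-z_2,\ \ \eta(x_1+x_2-1)\big)$$

we obtain $\eta|y|\le2E$ and $|x_2-z_2|\le3E$. Since $\min(x_2,z_2)\le g$, we get $x_2+z_2\le5E$. Finally $|x_1-1|\le E/\eta+x_2$. These bounds imply (5.6) when $\eta\le1/10$.

All iterates satisfy $\Phi\le D^2$. By (4.5), index 1 is always quiet and $|\Delta z_1|\le Cg^2$.

*Rotation.* Put $h=2x_2-z_2$ and $H=|h|+2g/\lambda$. The first equation of (4.1) becomes

$$\Delta\zeta=-\mathrm i\eta(\zeta+\Delta\zeta+x_2+\Delta x_2)+z_1+\Delta z_1,\tag{5.7a}$$

$$\Delta h=z_2-x_2+\eta(y+\Delta y).\tag{5.7b}$$

If $h\ge0$, then $z_2-x_2=-h/2+z_2/2$ with $z_2/2\le g$. If $h<0$, then $z_2-x_2=-h+x_2$ with $x_2\le g$. In both cases $x_2+z_2\le|h|+3g$. By (4.3) and the formula for $R$,

$$\|\Delta v\|\le E/\gamma\le C(\eta|\zeta|+H).\tag{5.8}$$

The same two cases in (5.7b) give

$$|h^+|\le(1-\alpha/2)|h|+\alpha g+\alpha\eta|y+\Delta y|.$$

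Combining this with (4.2) and (5.8), and using (5.8) in (5.7a), we obtain

$$H^+\le(1-\lambda\alpha/2)H+C\alpha\eta(|\zeta|+H),\qquad\Delta\zeta=-\mathrm i\eta\zeta+O(\eta^2|\zeta|+\eta H+H^2).$$

Let $\nu=H/|\zeta|$. Initially $x_2+z_2\le5\sqrt\eta$, so $|\zeta_0|\ge1/6$ and $\nu_0=O(\sqrt\eta)$. The second estimate reads $\Delta\zeta/\zeta=-\mathrm i\eta+O(\eta^2+\nu^2)$. As long as $\nu\le\eta^{1/4}$, we thus have $|\zeta^+|\ge(1-C\alpha\sqrt\eta)|\zeta|$ and

$$\nu^+\le(1-\lambda\alpha/4)\nu+C\alpha\eta.$$

By induction, $\zeta_k\ne0$ and $\nu_k\le\nu_0e^{-\lambda t_k/4}+C\eta\le\eta^{1/4}$ for all $k$. Hence

$$\log(\zeta_{k+1}/\zeta_k)=-\mathrm i\alpha_k\eta+O\big(\alpha_k(\eta^2+\eta e^{-\lambda t_k/2})\big).\tag{5.9}$$

Because $\sum_k\alpha_ke^{-\lambda t_k/2}\le C$, summing the real parts gives

$$\|v_k-v^*\|\ge|\zeta_k|\ge\tfrac16\exp(-C\eta-C\eta^2t_k).\tag{5.10}$$

It therefore suffices to prove the two bounds on $t_k$.

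From now on we consider iterations with $t_k\ge1/\eta$. There $\nu_k=O(\eta)$, and (4.2), (5.8) and (5.10) give

$$x_2+z_2+\|\Delta v\|=O(\eta|\zeta|),\qquad g_k\le\eta^3e^{-\lambda t_k/2}|\zeta_k|.\tag{5.11}$$

By (5.9) we may write $\zeta_k=|\zeta_k|e^{-\mathrm i\phi_k}$ with $\phi_{k+1}-\phi_k=\alpha_k\eta(1+O(\eta))$. A *sweep* is the block of iterations during which $\phi$, reduced modulo $2\pi$, makes one complete pass through $[-\pi/3,\pi/3]$. Since $2\pi+2\pi/3<9$, every time interval of length $10/\eta$ that starts after time $1/\eta$ contains a sweep.

*Analysis of one sweep.* Let $a$ be the value of $|\zeta|$ at the start of a sweep. By (5.9), $|\zeta|=(1+O(\eta))a$ throughout the sweep, so $\operatorname{Re}\zeta\ge a/2-O(\eta a)$. Define the affine functions

$$Y=y-\eta\operatorname{Re}\zeta,\qquad G=h/2-\eta Y.$$

The imaginary part of (5.7a), together with (5.11), gives

$$y+\Delta y=Y+O(\eta^2a),\qquad\Delta Y=-\eta\operatorname{Re}\zeta+O(\eta^2a).$$

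Substituting into (5.7b), we find

$$\Delta h=z_2/2-G+O(\eta^3a).\tag{5.12}$$

Hence $\Delta G=\Delta h/2-\eta\Delta Y\ge-G/2+\eta^2a/4$, which means that

$$G^+-\eta^2a/2\ge(1-\alpha/2)(G-\eta^2a/2).$$

Let $k_0$ be the first iteration of the sweep with $\phi\ge-\pi/6$. At the start of the sweep $|G|=O(\eta a)$, and at least $1/(2\eta)$ units of time pass before $k_0$. Therefore, from $k_0$ to the end of the sweep,

$$G\ge\eta^2a/2-C\eta a\,e^{-1/(4\eta)}\ge\eta^2a/3.\tag{5.13}$$

At $k_0$ we have $Y=a/2+O(\eta a)$, so $x_2>h/2>\eta Y\ge\eta a/3$. By (5.11),

$$\psi_{k_0}\ge2\log(x_2/g)\ge\lambda t_{k_0}\ge\Lambda.\tag{5.14}$$

We claim that $\psi_{k_1}\le0$ at some later iteration $k_1$ of the sweep. If not, then $z_2<x_2$ for the rest of the sweep, and (5.7b) gives $\Delta h\le-\eta a/3$ while $\phi\in[\pi/6,\pi/3]$. This lasts at least $1/(2\eta)$ units of time, so $h$ falls by at least $a/6$. That contradicts the bound $|h|=O(\eta a)$ from (5.11).

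Between $k_0$ and $k_1$, whenever $\psi>0$ we have $z_2\le g=O(\eta^3a)$. Then (5.12) and (5.13) give $\Delta h\le-\eta^2a/4$. Using (5.11) once more,

$$|\Delta x_2|+|\Delta z_2|\ge\eta^2a/8\ge e^{\lambda t_{k_0}/2}g.\tag{5.15}$$

*Counting iterations.* Suppose that $t_k\ge20/\eta$. The time interval $[t_k/2,t_k]$ contains at least $\eta t_k/40$ disjoint sweeps, and at least one. By (5.14), $\psi$ falls by at least $\lambda t_k/2$ in each of them. Lemma 4.4 and the Cauchy–Schwarz inequality give

$$\frac{\lambda\eta t_k^2}{80}\le\sum_{l<k}|\psi_{l+1}-\psi_l|\le C\sqrt{k\,t_k}.$$

Thus $t_k\le C(k/\eta^2)^{1/3}$, which proves part 1.

In a long-step run, apply Lemma 4.5 to one of these sweeps, using (5.14) and (5.15). It gives $k\ge e^{\lambda t_k/4}/C\ge e^{\lambda t_k/5}$ for small $\eta$, which proves part 2. □

Part 1 shows that the average steplength tends to zero in every run. With fixed regularization, no choice of centering parameters and admissible steplengths gives R-linear convergence on (5.4) from these starting points.

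## 6 A matching upper bound

Suppose that (P) is solvable. We call $\kappa\ge1$ an *error-bound constant* for the problem and the starting point if

$$\operatorname{dist}(v,\mathcal V^*)\le\kappa E\qquad\text{for all }w\in\mathcal N\text{ with }\Phi(w)\le D^2.$$

Such a constant always exists. Robinson's theorem on polyhedral multifunctions [14] implies that, for a piecewise affine map with a zero, the distance to the zero set is at most a constant times the norm of the map wherever that norm is small enough. Apply this to $w\mapsto(R,\min(x,z))$, whose norm is at most $E$ on $\mathcal N$. Where $E$ is not small, use $\operatorname{dist}(v,\mathcal V^*)\le D$.

**Theorem 6.1** *Suppose that* (P) *is solvable with error-bound constant $\kappa$, and let $\epsilon>0$. Every safeguarded long-step run has $E_k\le\epsilon$ for some*

$$k\le C\,\frac{D^2}{\mu_0}\,e^{CT},\qquad\text{where}\quad T=\kappa^2\log\Big(1+\frac{D^2}{\kappa^2\epsilon^2}\Big)\le\frac{D^2}{\epsilon^2}.$$

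*The constant $C$ does not depend on the data or the dimensions.*

*Proof* By Lemma 4.2, $E_l\le D$ for all $l$. Lemma 4.3(1) and the safeguard give

$$\alpha_l\ge\frac{2\theta q\gamma^2\mu_l}{D^2}\ge\frac{\mu_0\,q^{t_l}}{CD^2}.$$

Hence $q^{-t_{l+1}}-q^{-t_l}\ge\alpha_lq^{-t_l}\log(1/q)\ge\mu_0/(CD^2)$. Summing over $l<k$ yields

$$k\le C(D^2/\mu_0)\,q^{-t_k}.\tag{6.1}$$

We next bound the time. Since $\operatorname{dist}(\xi,\mathcal V^*)\le(\kappa+1)E$, we have $\Phi_l\le KE_l^2$ with $K=(4+3/(2\lambda))\kappa^2$. Suppose that $E_l>\epsilon$ for all $l<k$. Then $E_l^2\ge\frac12(\epsilon^2+\Phi_l/K)$, and Lemma 4.2 gives

$$\Phi_{l+1}+K\epsilon^2\le\Big(1-\frac{\alpha_l}{2K}\Big)(\Phi_l+K\epsilon^2).$$

Therefore $K\epsilon^2\le e^{-t_k/(2K)}(D^2+K\epsilon^2)$, so $t_k\le CT$. Substituting this into (6.1) completes the proof. □

Let $N(\kappa,\epsilon)$ be the supremum of the first index $k$ with $E_k\le\epsilon$. It is taken over safeguarded long-step runs on solvable problems with $D\le1$, $\mu_0\ge\epsilon$ and error-bound constant $\kappa$. Let $N(\epsilon)$ be the same supremum with no restriction on $\kappa$.

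**Corollary 6.2** *Uniformly for all sufficiently large $\kappa$ and sufficiently small $\epsilon$,*

$$\log N(\kappa,\epsilon)=\Theta\Big(\kappa^2\log\Big(1+\frac1{\kappa^2\epsilon^2}\Big)\Big)\qquad\text{and}\qquad\log N(\epsilon)=\Theta(\epsilon^{-2}).$$

*The second estimate remains true when only LPs are allowed. The lower bounds are attained with two variables, by every long-step run, with or without the safeguard.*

*Proof* Put $T=\kappa^2\log(1+(\kappa\epsilon)^{-2})$. Because $\kappa\ge1$, we have $\log(1+\epsilon^{-2})\le T\le\epsilon^{-2}$. The factor $D^2/\mu_0\le1/\epsilon$ in Theorem 6.1 can thus be absorbed into the exponential, which gives both upper bounds.

The lower bound for $N(\epsilon)$ is Theorem 5.3 with $\eta=5\epsilon$.

For $N(\kappa,\epsilon)$, use (5.4) with $\eta=\max\{4/\kappa,\ 64\epsilon\}$, started from the point of the central path described after (5.5). Then $\mu_0\ge\eta/8\ge\epsilon$, and $\kappa$ is an error-bound constant by (5.6). Theorem 5.4 gives $E_0>\epsilon$ and $E_k\ge(\eta/32)k^{-C\eta^2}$ for $k\ge1$. Thus $E_k\le\epsilon$ requires

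$$\log k\ge\frac1{C\eta^2}\log\frac\eta{32\epsilon}.$$

If $\kappa\epsilon\le1/16$, the right-hand side is a constant multiple of $\kappa^2\log(1/(8\kappa\epsilon))$. Otherwise it is a constant multiple of $\epsilon^{-2}$. In both cases it is at least $T/C$. □

The safeguard is redundant on (5.4) by Lemma 4.3(3), so Theorem 6.1 applies there to the original method. That method does reach every tolerance on this problem. For fixed small $\eta$ and $\epsilon\to0$, it needs $(1/\epsilon)^{\Theta(1/\eta^2)}$ iterations to do so.

## 7 Looking ahead

The slow behavior in Theorem 5.1 appears when the proximal time $\rho\tau/\eta$ is large. Small regularization parameters, such as the floor of $10^{-8}$ used in the experiments of [8], push it to problems whose cost differences are very small relative to the size of the variables. No fixed positive choice removes it. It would be useful to know the worst case of the implemented method, which replaces the neighborhood by a fraction-to-the-boundary rule.

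The two parts of Theorem 5.4 leave a gap. A long-step rule uses up the slack in the neighborhood within a few iterations of approaching a bound, and this is what forces the exponential cost. A rule that spends the slack gradually is covered only by Lemma 4.4, which gives a polynomial lower bound in terms of the time. We do not know whether such a rule can achieve a complexity polynomial in $n$ and $1/\epsilon$ on all normalized problems with fixed regularization.
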